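# Greed Takes Its Time: Lower Bounds on Rounds and Passes for Exact Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract—** Tropp proved that Orthogonal Matching Pursuit (OMP) recovers an $m$-term signal over a quasi-incoherent dictionary in $m$ successive steps. This article asks how far any algorithm can shorten that sequence when the coefficients may differ widely in size.

For every sufficiently redundant real dictionary in general position, it proves a tradeoff among the number of rounds, the number of polynomial sign tests per round, and their degree. The tradeoff is sharp up to a constant factor for some quasi-incoherent dictionaries. For a random dictionary of $N$ atoms read as a stream, it shows that $m-1$ passes require $\Omega(N/m^4)$ bits of memory. In a suitable dimension, OMP uses $m$ passes and $\mathrm{poly}(m,\log N)$ bits. Finally, it constructs fixed dictionaries over which recovery is P-complete, even for signals that satisfy the Exact Recovery Condition with an arbitrarily small constant.

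**Index Terms—** Exact Recovery Condition, lower bounds, Orthogonal Matching Pursuit, parallel algorithms, P-completeness, streaming.

## I. Introduction

A large term in a signal hides the small ones. Greedy pursuit deals with this by finding the large term, removing it, and looking again. Tropp [1] showed that the method is correct under his Exact Recovery Condition (ERC), and that the ERC holds for every $m$-term signal over a quasi-incoherent dictionary.

Each step of OMP is easy to parallelize, but it cannot begin until the previous step has ended. Many later algorithms select several atoms at once. Their guarantees for arbitrary coefficients still allow a number of iterations proportional to $m$ [2], [3]. This raises the following question.

> Where greedy pursuit provably works, can any algorithm find $m$ atoms in substantially fewer than $m$ stages?

We study three models of computation. In the first, the dictionary is fixed and may be preprocessed without limit, as in the problem $(\mathscr D,m)$-EXACT-SPARSE of [1]. In each round, the algorithm learns the signs of $W$ polynomials of degree at most $\Delta$ in the signal. Let $N$ denote the number of atoms. Then OMP uses $m$ rounds with $\Delta=1$ and $W=N^2$.

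**Theorem A:** Let $\mathscr D$ be a real dictionary in which any $2m$ atoms are linearly independent and no hyperplane contains more than a fraction $\theta\le 1/4$ of the atoms. If a sign-test algorithm recovers each signal of at most $m$ terms with probability $2/3$, then its number of rounds satisfies
$$
r\ \ge\ \frac{m}{2\Delta+2\left\lceil \log(4mW)/\log(1/\theta)\right\rceil}.
$$
For some quasi-incoherent dictionaries this bound, rounded up, is sharp within an absolute constant for all $\Delta\ge1$ and $W\ge2N^2$.

This combines Theorems 3.1 and 3.4. There are three classical ways to recover a sparse signal. Greedy pursuit spends rounds, exhaustive search spends tests, and Prony's method spends degree. Theorem A says that every sign-test algorithm must spend one of the three.

The second model permits arbitrary computation but limits memory. The algorithm knows the signal and reads the dictionary in passes.

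**Theorem B:** Draw $N$ atoms independently and uniformly from the unit sphere of $\mathbb R^d$, where $N\ge100m^4$ is a multiple of $m$. There is a distribution of $m$-term signals with the following properties.

1. Every algorithm with $m-1$ passes and at most $N/(100m^4)$ bits of memory finds the $m$ atoms with probability at most $1/8$.
2. If $d\ge Cm^2\log N$, then with probability at least $0.99$ the dictionary is quasi-incoherent and OMP finds the atoms with $m$ passes and $O(m^2d\log d)$ bits.

Theorem B is Corollary 4.2. Saving a single pass can thus increase the memory exponentially, and this happens for a typical dictionary.

The third model is Boolean parallel computation.

**Theorem C:** For every $\rho>0$ there is an explicit sequence of dictionaries of coherence at most $\rho$ over which exact sparse recovery is P-complete, under the promise that the optimal atoms satisfy the ERC with constant $\rho$. Hence this problem is not in NC unless $\mathrm P=\mathrm{NC}$.

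Theorem C follows from Theorem 5.2. Under a stronger complexity assumption, $\rho$ may be as small as $2^{-(\log N)^{1-\delta}}$. At coherence $1/N$, the problem is in NC.

An $m$-term approximant whose error is within any finite factor of optimal must be exact on $m$-term signals. All three lower bounds therefore apply also to algorithms with an approximation guarantee like that of [1, Theorem C].

The results have two limits. First, the hard signals have coefficients of very different sizes, and Proposition 2.1 shows that they must. Second, Theorem C assumes the ERC for the support of the given signal. Its dictionaries do not satisfy the ERC on all supports of that size.

## II. Background

### A. Important Definitions

A *dictionary* $\mathscr D=\{\varphi_\omega\}$ is a list of $N$ real unit vectors, called *atoms*. The signal space is their span, and its dimension is $d$. Throughout, $m\ge2$ and $N\ge2m$, and $C$ denotes a sufficiently large absolute constant.

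The *support* of a representation is the set of atoms with nonzero coefficients. To *recover* a signal is to find the support of its sparsest representation. The *dynamic range* of a representation is the ratio of its largest coefficient to its smallest nonzero one, in absolute value.

The coherence $\mu$ is the largest absolute inner product of two distinct atoms. For an index set $\Lambda$, put
$$
\nu(\Lambda)=\max_{\omega}\sum_{\lambda\in\Lambda\setminus\{\omega\}}|\langle\varphi_\omega,\varphi_\lambda\rangle|,
$$
where $\omega$ ranges over the whole dictionary. Setwise quantities of this kind appear in [4]. The cumulative coherence $\mu_1(m)$ of [1] is the maximum of $\nu(\Lambda)$ over $|\Lambda|\le m$, so $\mu_1(m)\le m\mu$. We call $\mathscr D$ *quasi-incoherent* if $\mu_1(m)<1/2$.

Let $\theta$ be the largest fraction of the atoms that lies in a proper linear subspace of the signal space. A dictionary is in *general position* if any $d$ atoms are independent. In that case $\theta=(d-1)/N$.

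### B. Recovery Conditions

Let $\Phi_\Lambda$ be the matrix of atoms indexed by $\Lambda$. We say that $\Lambda$ satisfies the ERC *with constant* $\rho<1$ if these atoms are independent and
$$
\max_{\omega\notin\Lambda}\|\Phi_\Lambda^+\varphi_\omega\|_1\le\rho. \tag{ERC}
$$
We use three facts from [1].

- **(T1)** Under (ERC), a vector in the span of $\Phi_\Lambda$ has correlation with each outside atom at most $\rho$ times its largest correlation with an atom of $\Lambda$. Consequently OMP, applied to a signal with support $\Lambda$, selects exactly $\Lambda$ in $|\Lambda|$ steps (proof of Theorem 3.1 there).
- **(T2)** If $\nu(\Lambda)\le\nu<1/2$, then (ERC) holds with $\rho=\nu/(1-\nu)$ (proof of Theorem 3.5 there).
- **(T3)** In a quasi-incoherent dictionary, any $2m$ atoms are independent (Lemma 2.3 there, since $\mu_1(2m-1)\le2\mu_1(m)$).

### C. The Role of Dynamic Range

Stagewise selection [5] and thresholding [6] are fast when the coefficients are comparable. We record a version of this known principle.

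**Proposition 2.1:** Suppose that a signal has dynamic range $R$ and support $\Lambda$ with $\nu(\Lambda)\le\nu\le1/5$. Put $\rho=\nu/(1-\nu)$. Modify OMP to select, at each stage, every atom whose correlation exceeds $\rho$ times the largest. Then it finds $\Lambda$ within $1+\log R/\log(1/(3\rho))$ stages.

*Proof:* By (T1), only atoms of $\Lambda$ are selected. Let $b$ list the coefficients of the atoms still missing. Their correlations with the residual form the vector $G'b$, where $G'$ is a Schur complement of the Gram matrix of $\Lambda$. A Neumann series gives
$$
\|G'-I\|_{\infty,\infty}\le\nu+\frac{\nu^2}{1-\nu}=\rho. \tag{1}
$$
An atom left unselected therefore has coefficient at most $\rho(1+\rho)\|b\|_\infty+\rho\|b\|_\infty\le3\rho\|b\|_\infty$. ∎

In this regime, a lower bound of order $m$ requires dynamic range exponential in $m$.

### D. Related Work

*1) Iteration counts and adaptivity:* Under restricted isometry hypotheses, $O(m)$ iterations suffice for CoSaMP [2] and Hard Thresholding Pursuit [3]. Price and Woodruff [7] and Kacham and Woodruff [8] prove lower bounds for rounds of adaptive measurement of an unknown vector or matrix. Here, by contrast, the signal is given and already determines the answer. Bamberger, Heckel, and Krahmer [9] show that scale-invariant ReLU networks need two hidden layers for sparse recovery, and that two suffice for approximate recovery. I know of no earlier lower bound linear in $m$, in either of our first two models, under the hypotheses of [1].

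*2) Decision trees:* Our first model combines Valiant's parallel comparisons [10] with algebraic decision trees. Evaluating polynomials on a hierarchy of infinitesimals is an established device for such trees [11].

*3) Streaming:* Section IV follows the spirit of lower bounds for pointer chasing [12], [13]. Pass lower bounds for linear programming are known on specially built instances [13], [14]. Our observation is that a random dictionary and a decaying signal already form a pointer-chasing problem.

*4) P-completeness:* Linear programming and many greedy procedures are P-complete [15]. The closest precedent is the superincreasing knapsack problem [16]. These results carry no incoherence promise. Our construction uses DeVore's polynomial-graph vectors [17] and Shen's degree reduction [18]. Spielman [19] used polynomial encodings of hypercube computations for fault tolerance.

## III. Rounds over a Fixed Dictionary

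### A. Sign-Test Algorithms

A *sign-test algorithm* with $r$ rounds, width $W$, and degree $\Delta\ge1$ is a decision tree of depth $r$. Each internal node holds at most $W$ real polynomials of degree at most $\Delta$ on the signal space. It branches on their signs in $\{-,0,+\}$. Each leaf holds a list of at most $N/4$ atoms, and the algorithm *succeeds* if this list contains the support. A randomized algorithm is a distribution over such trees.

The trees may depend on the dictionary in any way. If $\theta\le1/4$ and any $2m$ atoms are independent, then $m\le d-1\le N/4$, so exact recovery is a special case of success.

Once its earlier selections are fixed, the residual $v$ of OMP is linear in the signal. The next selection is determined by the signs of $N^2$ linear forms $\langle v,\varphi_\omega\pm\varphi_{\omega'}\rangle$. In the same way, an iteration of CoSaMP or Hard Thresholding Pursuit takes a bounded number of rounds of linear tests.

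### B. The Lower Bound

**Theorem 3.1 (Rounds, Width, and Degree):** Suppose that any $2m$ atoms are independent and that $\theta\le1/4$. Put
$$
\kappa=\left\lceil\frac{\log(4mW)}{\log(1/\theta)}\right\rceil .
$$
If a sign-test algorithm succeeds with probability at least $2/3$ on each signal with at most $m$ terms, then $r\ge m/(2\Delta+2\kappa)$. If $\Delta=1$, then $r\ge m/\kappa$.

A test can detect a very small term only if it vanishes on the span of the larger terms. The next lemma shows that this is rare.

**Lemma 3.2:** Let $f$ be a nonzero polynomial of degree at most $\Delta$, and let $j\ge\Delta$. The probability that $f$ vanishes on the span of $j$ independent uniformly random atoms is at most
$$
\binom{j}{\Delta-1}\theta^{\,j-\Delta+1}. \tag{2}
$$

*Proof:* If $f$ vanishes on a subspace, so does each homogeneous component. We may therefore assume that $f$ is homogeneous of degree $e$, with $1\le e\le\Delta$. Let $T$ be its symmetric $e$-linear form.

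Examine the atoms in order. If $T(\varphi,\cdot,\dots,\cdot)$ is nonzero, replace $T$ by this form, whose order is one less. Otherwise record a failure. Stop if the order reaches zero.

The vectors that cause a failure form a proper subspace, so each failure has conditional probability at most $\theta$. If the order reaches zero, the original form is nonzero on some $e$ of the atoms. By polarization, $f$ then does not vanish on their span. Vanishing thus requires at least $j-\Delta+1$ failures, and a union bound gives (2). ∎

*Proof of Theorem 3.1:* Take $j=2\Delta+2\kappa$. Then (2) is at most
$$
2^j\theta^{\Delta+2\kappa}=(4\theta)^{\Delta+\kappa}\theta^\kappa\le\frac1{4mW}.
$$
When $\Delta=1$, the same bound holds with $j=\kappa$. We assume $rj<m$ and derive a contradiction.

Draw indices $\omega_1,\dots,\omega_m$ independently and uniformly, and set
$$
s_\tau=\sum_{i=1}^m c_i\varphi_{\omega_i},\qquad c_i=e^{-\tau^i}.
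$$
The coefficients are positive, so the support contains $\omega_m$ even if some indices repeat.

For a polynomial $f$, the value $f(s_\tau)$ is a polynomial in $c_1,\dots,c_m$. As $\tau\to\infty$, the ratio of two distinct monomials tends to zero or infinity. Hence the sign of $f(s_\tau)$ is eventually constant. Moreover, every monomial in $c_1,\dots,c_k$ dominates every monomial that involves a later variable. This gives the following property.

> $(*)$ If $f$ does not vanish on the span of the first $k$ atoms, then deleting all later terms of $s_\tau$ leaves its eventual sign unchanged.

For each tree and each choice of indices, the leaf reached by $s_\tau$ is eventually constant. By dominated convergence and averaging, there is one tree whose eventual leaf contains $\omega_m$ with probability at least $2/3$. Fix this tree.

Define nodes $v_0,\dots,v_r$, starting at the root. The node $v_{k+1}$ is the child of $v_k$ selected by the eventual signs of its tests on the first $(k+1)j$ terms of $s_\tau$. Thus $v_k$ depends only on $\omega_1,\dots,\omega_{kj}$.

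Call round $k+1$ *bad* if some nonzero test at $v_k$ vanishes on the span of the atoms numbered $kj+1,\dots,(k+1)j$. These atoms are independent of $v_k$. By Lemma 3.2, some round is bad with probability at most $rW/(4mW)\le1/4$.

If no round is bad, $(*)$ shows that $v_r$ is the eventual leaf of $s_\tau$. But $v_r$ is independent of $\omega_m$, so its list contains $\omega_m$ with probability at most $1/4$. The eventual leaf therefore contains $\omega_m$ with probability at most $1/2$, a contradiction. ∎

For a dictionary in general position with $N\ge d^2$ and $d\ge2m$, algorithms of polynomial width and bounded degree thus need $\Omega(m)$ rounds. Some hypothesis on $\theta$ is necessary, since an orthonormal basis needs only one round.

**Corollary 3.3:** Let $\mathscr D$ be as in Theorem 3.1. Suppose that a ReLU network of width at most $W$, where $W\ge N$, maps every signal with at most $m$ terms to its exact coefficient vector. Then it has at least $m/\kappa-1$ hidden layers, even if skip connections are allowed.

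*Proof:* Given the signs of all earlier preactivations, those of the next layer are affine in the signal. Each hidden layer is therefore one round with $\Delta=1$. One further round tests the outputs. ∎

### C. Sharpness

**Theorem 3.4:**

1. Over every quasi-incoherent dictionary, $\lceil m/k\rceil$ rounds suffice with $\Delta=1$ and $W=2N^{k+1}$.
2. For every $N\ge Cm^{17}$ there is a quasi-incoherent dictionary of $N$ atoms for which the optimal number of rounds is within an absolute constant factor of
$$
\left\lceil\frac{m}{\Delta+\log_NW}\right\rceil
$$
for all $\Delta\ge1$ and $W\ge2N^2$.

*Proof:* For part 1, run $k$ steps of OMP in one round. It suffices to perform the $N^2$ tests for each of the at most $2N^{k-1}$ sequences of fewer than $k$ further atoms.

For part 2, put $\eta=1/(4m^2)$. Draw $N$ random unit vectors $v_\omega$ in dimension $O(m^4\log N)$. With positive probability, their pairwise inner products are at most $\eta$ in absolute value. Take as atoms the symmetric matrices $v_\omega v_\omega^{\mathsf T}$, which have coherence at most $\eta^2$.

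A nonzero quadratic form vanishes on a null set of the sphere, so these atoms are almost surely in general position. Since $d=O(m^8\log^2N)$, we have $\theta\le N^{-1/2}$. Theorem 3.1 now gives the lower bound.

In view of part 1, it remains to show that degree $2J$ allows $\lceil m/J\rceil$ rounds for $1\le J\le m$. Let the signal $X$ have support $\Lambda$, and suppose that $T\subseteq\Lambda$ has been found. Let $Q$ be the orthogonal projector onto $\{v_\omega:\omega\in T\}^\perp$, and put $A=(QXQ)^2$. This matrix is positive semidefinite and has rank $|\Lambda\setminus T|$. Its range lies in $V=\operatorname{span}\{v_\omega:\omega\in\Lambda\}$.

Write $e_i(A)$ for the elementary symmetric polynomials in the eigenvalues of $A$. If $A=0$ we are done. Otherwise put $j=\min(J,\operatorname{rank}A)$ and
$$
H=\frac1{e_j(A)}\sum_{i=1}^j(-1)^{i-1}e_{j-i}(A)A^i .
$$
On an eigenvector of $A$ with eigenvalue $\lambda$, this matrix acts by $\lambda e'_{j-1}/e_j(A)$, where $e'_{j-1}$ is formed from the other eigenvalues. (These are the inclusion probabilities of a fixed-size determinantal process [20].) Hence $0\preceq H\preceq I$, $\operatorname{tr}H=j$, and the range of $H$ lies in that of $A$.

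Give the index $\omega$ the score $v_\omega^{\mathsf T}Hv_\omega\in[0,1]$. Indices in $T$ score zero. The Gram matrix of $\{v_\omega:\omega\in\Lambda\}$ has eigenvalues at least $1-m\eta$. Therefore an index outside $\Lambda$ scores at most
$$
\operatorname{dist}(v_\omega,V^\perp)^2\le\frac{m\eta^2}{1-m\eta}<\frac1{4m},
$$
while the scores in $\Lambda$ sum to at least $(1-m\eta)j\ge j-1/4$. The scores above $1/(4m)$ thus sum to at least $j-1/2$. There are at least $j$ of them, and all belong to $\Lambda\setminus T$.

In one round we test $e_j(A)$ and all these threshold inequalities, with denominators cleared, for every $j\le J$. This takes $J(N+1)\le2N^2$ tests of degree at most $2J$. It finds $J$ new atoms, or all that remain. ∎

## IV. Passes over a Random Dictionary

### A. The Streaming Bound

A streaming algorithm reads the atoms in order, $p$ times. It has free access to the signal, the current position, and random coins. It may apply any measurable function to these data, the current atom, and its memory. Between atoms it retains $M\ge1$ bits. At the end it names at most $m$ indices.

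Generate the dictionary by normalizing $N$ independent standard Gaussian vectors in $\mathbb R^d$. In the lower bound we reveal the unnormalized vectors, which can only help the algorithm.

Divide the stream into consecutive blocks of $n$ vectors, and fix distinct blocks $b_1,\dots,b_m$. In block $b_k$, choose a uniformly random position $a_k$, and let $x_k$ be the Gaussian vector there. The signal is
$$
s=\sum_{k=1}^m\varepsilon^{k-1}x_k,\qquad \varepsilon=\frac1{10m\sqrt d}. \tag{3}
$$
Let $D$ be the number of indices $k$ with $b_{k+1}<b_k$.

**Theorem 4.1 (Passes):** If $p\le D$, then the algorithm names the index of $x_m$ with probability at most
$$
\frac mn+\frac1{20}+m\sqrt{\frac{pM\ln2}{2n}} .
$$
In particular, this probability is at most $1/8$ when $M\le n/(100m^3)$.

The proof appears in Section IV-B.

**Corollary 4.2:** Theorem B holds for the signal (3) with $m$ blocks and $b_k=m+1-k$.

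*Proof:* Here $D=m-1$ and $n=N/m$, which gives the lower bound.

Suppose $d\ge Cm^2\log N$. By standard concentration, with probability at least $0.99$ we have $\mu\le1/(5m)$ and $\sqrt d/2\le\|x_k\|_2\le2\sqrt d$ for all $k$. By (1), the best correlation at each step of OMP is then at least $\frac38\varepsilon^{m-1}\sqrt d$. By (T1), every wrong atom has at most a quarter of the best correlation.

Each step takes one pass, during which OMP stores the selected atoms and the best candidate so far. The Gram matrix of the selected atoms has eigenvalues in $[4/5,6/5]$. Rounding each atom by a small $\delta$ in norm therefore moves the residual by $O(\delta\sqrt m\,\|s\|_2)$, and $\|s\|_2\le4\sqrt d$. Thus $O(m\log(1/\varepsilon))$ bits per stored number ensure that every selection is a new correct atom. The total is $O(m^2d\log d)$ bits. ∎

The unfavorable order of the blocks accounts for at most a factor of two in the number of passes.

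**Corollary 4.3:** Let $N$ be a multiple of $25m^2$, and choose the $m$ indices in (3) independently and uniformly from the whole dictionary. If $p<m/2$ and $M\le N/(2500m^5)$, then the algorithm finds them with probability less than $0.6$.

*Proof:* Use $25m^2$ blocks. Two indices share a block with probability at most $1/50$. Otherwise the blocks $b_k$ come in uniformly random order, and $D$ is symmetric about $(m-1)/2$. Hence $D\ge p$ with conditional probability at least $1/2$. Conditioning on the blocks and applying Theorem 4.1 bounds the probability of success by $1/50+1/2+1/16$. ∎

### B. Proof of the Streaming Bound

Define the tails $y_k=x_k+\varepsilon y_{k+1}$, with $y_{m+1}=0$, so that $s=y_1$. The tail $y_k$ is close to $x_k$ and says little about $x_{k+1}$. Reading $x_k$ then reveals $y_{k+1}$. We show that whatever was stored about a block before its tail became known is of little use.

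By averaging, assume that the algorithm is deterministic. Measure time in visits to blocks. Let $t_1$ be the first visit to $b_1$, and let $t_k$ be the first visit to $b_k$ after $t_{k-1}$. The time $t_m$ falls in pass $D+1$, so it is never reached.

*1) Transcripts:* The transcript $\pi$ lists the memory states after all the visits. Given $s$ and $\pi$, let $A_b$ be the set of contents of block $b$ that produce the recorded change of state at every visit to $b$. Let $E_k\supseteq A_{b_k}$ be the corresponding set for the visits to $b_k$ before time $t_k$. For $k=1$ there are no such visits. For $k\ge2$ they all precede $t_{k-1}$.

Let $\gamma$ be the Gaussian law of a block. Let $\gamma^{x,i}$ be that law with the $i$th vector fixed at $x$. Given all the pairs $(x_k,a_k)$, the blocks are independent. The conditional probability of $\pi$ is therefore a product, with factor $\gamma^{x_k,a_k}(A_{b_k})$ for block $b_k$ and factor $\gamma(A_b)$ for each other block $b$. Write $\mathsf P$ for the joint law of the pairs and the transcript.

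*2) A comparison experiment:* Draw the pairs $(x_k,a_k)$ and form $s$ as before, but fill every block with fresh Gaussian vectors. Run the algorithm. Just before time $t_k$, replace block $b_k$ by a sample from $\gamma^{x_k,a_k}$ conditioned on $E_k$. If that event is null, omit the conditioning. Call the resulting law $\mathsf Q$.

Block $b_m$ is never replaced. Under $\mathsf Q$, then, $a_m$ is independent of the output, and the algorithm succeeds with probability at most $m/n$.

Under $\mathsf Q$, the factor belonging to block $b_k$ is $\gamma(E_k)\,\gamma^{x_k,a_k}(A_{b_k}\mid E_k)$. Put
$$
L_k=\frac{\gamma^{x_k,a_k}(E_k)}{\gamma(E_k)},
$$
so that $L_1=1$. Whenever a transcript has positive conditional probability under $\mathsf Q$, its conditional probability under $\mathsf P$ is $\prod_kL_k$ times as large. This remains true if some $L_k$ is zero. Consequently,
$$
\|\mathsf P-\mathsf Q\|_{\rm TV}=\mathbb E_{\mathsf Q}\Bigl(1-\prod_kL_k\Bigr)_+\le\sum_{k=2}^m\mathbb E_{\mathsf Q}(1-L_k)_+ . \tag{4}
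$$

*3) Decoupling $x_k$ from $E_k$:* Fix $k\ge2$. Before time $t_{k-1}$, only the blocks $b_1,\dots,b_{k-2}$ have been replaced. Their planted vectors are $x_j=y_j-\varepsilon y_{j+1}$. Under $\mathsf Q$, the set $E_k$ is therefore a function of $y_1,\dots,y_{k-1}$ and of randomness independent of $(x_1,\dots,x_m,a_k)$.

The vector $y_{k-1}$ equals $\varepsilon x_k$ plus independent Gaussian noise of variance at least one in each coordinate. The earlier tails only add independent noise to $y_{k-1}$. Hence the mutual information satisfies
$$
I(x_k;y_1,\dots,y_{k-1})\le\tfrac d2\ln(1+\varepsilon^2)\le d\varepsilon^2/2 .
$$
By Pinsker's inequality, we may treat $(x_k,a_k)$ as independent of $E_k$ in the $k$th term of (4), at a cost of $\varepsilon\sqrt d/2=1/(20m)$.

*4) The effect of memory:* Fix a set $E$ with $\gamma(E)>0$. The function $x\mapsto\gamma^{x,i}(E)/\gamma(E)$ is the density, relative to the standard Gaussian, of the $i$th vector of a block conditioned on $E$. Since $\gamma$ is a product measure, the relative entropies of these $n$ marginals sum to at most $\ln(1/\gamma(E))$. For a standard Gaussian $x$ and a uniform $i$, the inequalities of Pinsker and Cauchy–Schwarz give
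$$
\mathbb E\Bigl(1-\frac{\gamma^{x,i}(E)}{\gamma(E)}\Bigr)_+\le\sqrt{\frac{\ln(1/\gamma(E))}{2n}} .
$$

In the comparison experiment, condition on all the randomness except the initial contents of block $b_k$. The states that this block produces before time $t_k$ divide its possible contents into at most $2^{pM}$ cells. The set $E_k$ is the cell that contains the actual contents. Thus $\mathbb E_{\mathsf Q}\ln(1/\gamma(E_k))\le pM\ln2$, and Jensen's inequality yields
$$
\mathbb E_{\mathsf Q}(1-L_k)_+\le\frac1{20m}+\sqrt{\frac{pM\ln2}{2n}} .
$$

Insert this in (4) and add $m/n$ to obtain the first claim. If $1\le M\le n/(100m^3)$, the three terms of the bound are at most $0.01$, $0.05$, and $0.06$, since $p<m$. ∎

## V. Parallel Time under the Exact Recovery Condition

### A. An Obstacle

One would like to simulate a circuit by giving each gate a few atoms. A small ERC constant obstructs this, because it forces recovery to respect short linear relations.

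**Proposition 5.1:** Suppose that $k\ge2$ signals have representations whose supports $\Lambda_i$ satisfy the ERC with constant $\rho<1/(k-1)$. Then every linear relation among the signals also holds among their coefficient vectors.

*Proof:* Let $h$ be the corresponding combination of coefficient vectors, so that $\sum_\omega h_\omega\varphi_\omega=0$. Applying $\Phi_{\Lambda_i}^+$ gives $\|h_{\Lambda_i}\|_1\le\rho\,(\|h\|_1-\|h_{\Lambda_i}\|_1)$. The $k$ supports cover that of $h$, so $\|h\|_1\le\frac{k\rho}{1+\rho}\|h\|_1$. Hence $h=0$. ∎

Take $k=4$ and $\rho<1/3$. If a signal depends affinely on two bits, then so do its coefficients, and none of them can be the product of the bits. We avoid the obstacle by keeping the whole computation inside an error-correcting code.

### B. P-Completeness

**Theorem 5.2 (Parallel Hardness):** Let $\mathcal L$ be a language in P, and let $q\ge64$ be a power of $4$. For each input length $K$ there are a dictionary $\mathscr D_K$ of $N=q^{O(\log K)}$ rational atoms, an integer $m$, and a distinguished atom $\varphi_*$ with the following properties.

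1. The coherence is at most $8/q$.
2. Each $x\in\{0,1\}^K$ determines a signal $s_x$ with a unique sparsest representation. Its support $\Lambda_x$ has $m$ elements, and $\nu(\Lambda_x)\le8/q$.
3. This representation uses $\varphi_*$ if and only if $x\in\mathcal L$.

For fixed $q$, the dictionary and the signal can be written down in logarithmic space, and their entries come from a fixed finite set.

To deduce Theorem C, take $\mathcal L$ to be P-complete and $q$ to be a large constant, and apply (T2). The problem is solvable in polynomial time by OMP in rational arithmetic. The dictionary does not depend on $x$. So even unlimited preprocessing cannot produce circuits of polynomial size and polylogarithmic depth, unless all of P has such circuits.

*Proof:* We encode a computation by polynomials and then turn each step into a layer of atoms.

*1) Computing on a cube:* The language $\mathcal L$ has logspace-uniform NAND circuits of polynomial size [15]. Label the wires by strings $w\in\{0,1\}^{n-1}$, where $n=O(\log K)$. Consider an array of bits indexed by $\{0,1\}^n$. Cell $(w,0)$ is reserved for wire $w$, and cell $(w,1)$ is scratch space. Initially the input cells hold $x$, and all other cells hold zero.

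A *move* overwrites one cell by a Boolean function of that cell and one neighbor. To evaluate a gate with output wire $w$, carry its first input through scratch cells to $(w,1)$ and copy it to $(w,0)$. Then carry its second input to $(w,1)$ and apply NAND. This takes $O(n)$ moves. A final move copies the output of the circuit from $(w_*,0)$ to $(w_*,1)$.

*2) Polynomial encoding:* Let $g_0:\mathbb F_q^n\to\mathbb F_q$ be the multilinear extension of the initial array. Write $z^{i\to c}$ for the point $z$ with its $i$th coordinate replaced by $c$. Let $\chi_b$ be the multilinear extension of the indicator of cell $b$. A move at $b$ along axis $i$ is carried out by the operator
$$
g(z)\ \longmapsto\ g(z)+\chi_b(z)\bigl[F\bigl(g(z^{i\to0}),g(z^{i\to1})\bigr)-g(z)\bigr], \tag{5}
$$
where $F$ is the multilinear form of its Boolean function. After each move, apply for $i=1,\dots,n$ the operators
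$$
g(z)\ \longmapsto\ (1-z_i)\,g(z^{i\to0})+z_i\,g(z^{i\to1}). \tag{6}
$$

Operator (5) turns a multilinear polynomial into one of degree at most three in each variable. Operator (6) preserves the values on the cube, makes the degree in $z_i$ at most one, and raises no other degree. We obtain polynomials $g_0,\dots,g_L$, with $L=K^{O(1)}$, each of degree at most three in every variable. The last is multilinear. On the line $\lambda_*=\{(w_*,y):y\in\mathbb F_q\}$ it is constant, and its value is the output of the circuit.

Let $i_\ell$ be the axis used to pass from $g_\ell$ to $g_{\ell+1}$, and put $i_L=n$. An *$\ell$-line* is a line in $\mathbb F_q^n$ parallel to axis $i_\ell$. Formulas (5) and (6) act separately on each such line. Thus
$$
g_{\ell+1}|_\lambda=T_{\ell,\lambda}(g_\ell|_\lambda)
$$
for every $\ell$-line $\lambda$, where $T_{\ell,\lambda}$ is a map on functions $\lambda\to\mathbb F_q$ that does not depend on $x$.

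*3) The dictionary:* Take orthonormal vectors $e_{\ell,z,y}$ for $0\le\ell\le L$, $z\in\mathbb F_q^n$, and $y\in\mathbb F_q$. For a function $f$ on a line $\lambda$, define
$$
u_{\ell,\lambda,f}=\frac1{\sqrt q}\sum_{z\in\lambda}e_{\ell,z,f(z)},\qquad\text{and put}\qquad G_\ell=\frac1{\sqrt q}\sum_{z\in\mathbb F_q^n}e_{\ell,z,g_\ell(z)} .
$$
Each $u_{\ell,\lambda,f}$ is a nonnegative unit vector, and $\langle u_{\ell,\lambda,f},G_\ell\rangle\le1$.

Put $\alpha=(q^2-1)/(q^2+1)$ and $\beta=2q/(q^2+1)$, so that $\alpha^2+\beta^2=1$ and $\beta\le2/q$. There is one atom for each level $\ell$, each $\ell$-line $\lambda$, and each polynomial $f$ of degree at most three on $\lambda$:
$$
\varphi_{\ell,\lambda,f}=\begin{cases}\alpha\,u_{\ell,\lambda,f}-\beta\,u_{\ell+1,\lambda,T_{\ell,\lambda}f},&\ell<L,\\[2pt] u_{L,\lambda,f},&\ell=L.\end{cases}
$$
Hence $N=(L+1)q^{n+3}$.

The signal is $s_x=G_0$, and the distinguished atom is $\varphi_*=\varphi_{L,\lambda_*,1}$. Let $\Lambda_x$ consist of the atoms with $f=g_\ell|_\lambda$. It has $m=(L+1)q^{n-1}$ elements, and it contains $\varphi_*$ exactly when $x\in\mathcal L$.

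*4) The sparsest representation:* The atoms of $\Lambda_x$ at a level $\ell<L$ sum to $\alpha G_\ell-\beta G_{\ell+1}$, and those at level $L$ sum to $G_L$. The telescoping identity
$$
G_0=\sum_{\ell<L}\frac1\alpha\Bigl(\frac\beta\alpha\Bigr)^{\ell}(\alpha G_\ell-\beta G_{\ell+1})+\Bigl(\frac\beta\alpha\Bigr)^{L}G_L \tag{7}
$$
is therefore a representation with support $\Lambda_x$.

Now take any representation of $G_0$. Let $c_{\ell,\lambda}$ be the sum of its coefficients on the atoms $\varphi_{\ell,\lambda,f}$. Summing the coordinates $(0,z,y)$ over $y$ gives $\alpha c_{0,\lambda}=1$ for every $0$-line $\lambda$. Summing the coordinates $(\ell+1,z,y)$ over $y$ gives
$$
\alpha\,c_{\ell+1,\lambda'}=\beta\,c_{\ell,\lambda},
$$
where $\lambda$ and $\lambda'$ are the $\ell$-line and the $(\ell+1)$-line through $z$. At the last level, $\alpha$ is replaced by $1$.

Every $c_{\ell,\lambda}$ thus has the same nonzero value as in (7). The representation uses at least one atom for each pair $(\ell,\lambda)$, hence at least $m$ in all. If it uses exactly $m$, the coordinates at level zero force $f=g_0|_\lambda$ on every $0$-line. Subtracting those terms leaves $(\beta/\alpha)G_1$, and induction shows that the representation is (7).

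*5) Inner products:* Two atoms at the same level are orthogonal unless they belong to the same line. Distinct polynomials of degree at most three agree in at most three points. Two distinct atoms on the same line and level therefore have inner product at most $3/q+\beta^2$. Atoms at adjacent levels have inner product at most $\beta$ in absolute value. All other pairs are orthogonal. This proves property 1.

Fix any atom $\varphi_{\ell,\lambda,f}$. At its own level, at most one other atom of $\Lambda_x$ is not orthogonal to it. Because the vectors $u$ are nonnegative, the atoms of $\Lambda_x$ at level $\ell-1$ contribute a total absolute inner product of at most $\beta\langle u_{\ell,\lambda,f},G_\ell\rangle\le\beta$. Those at level $\ell+1$ likewise contribute at most $\beta$. Hence
$$
\nu(\Lambda_x)\le3/q+\beta^2+2\beta\le8/q .
$$

For fixed $q$, every index has $O(\log K)$ bits. The list of moves, the values of $\chi_b$ and $g_0$, and the maps $T_{\ell,\lambda}$ are all computable in logarithmic space. ∎

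### C. How Small Can the Constant Be?

**Corollary 5.3:** Fix $\delta\in(0,1)$, and assume that some language in P has no bounded fan-in circuits of polylogarithmic depth. Then there is a sequence of dictionaries over which recovery has no such circuits of depth $(\log N)^{O(1)}$. This holds even when the coherence and the ERC constant of the signal are at most $2^{-(\log N)^{1-\delta}}$.

*Proof:* Apply Theorem 5.2 to that language with $\log q=\Theta((\log K)^c)$, where $c>1/\delta$. Then $\log N=O((\log K)^{c+1})$, so $16/q\le2^{-(\log N)^{1-\delta}}$ for large $K$. Since $\mathbb F_q$ has characteristic two, each bit of $g_0(z)$ is a parity of input bits. The signal is thus computable in depth $O(\log K)$. A recovery circuit of depth $(\log N)^{O(1)}$ would decide the language in depth $(\log K)^{O(1)}$. ∎

With logarithms to base two, the corollary fails at $\delta=0$. If $\mu\le1/N$, the Gram matrix of the whole dictionary is strictly diagonally dominant. Recovery then amounts to solving a nonsingular linear system, which is in NC [21].

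**Remark 5.4:** In Theorem 5.2, $m$ is much larger than $1/\mu$. I have not determined whether recovery remains P-complete under the uniform condition $\mu_1(m)<1/2$. Under that condition, the lower bounds proved here are those of Sections III and IV, which need no complexity assumption.
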